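# Posterior Variance and Loss of Contrast at Edges in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance maps computed from the TV–$L^2$ posterior are bright along the edges of the image. We determine how bright. Let $\sigma$ be the noise level and $\lambda$ the weight of the anisotropic total variation, and let $\ell=\sigma\lambda$ be large. For noisy data and any image size, the posterior variance of a pixel is of order $\lambda^{-2}\log\ell$ in a flat region, $\lambda^{-2}\ell^{2/3}$ at a horizontal edge, and $\lambda^{-2}\ell^2/\log\ell$ at a diagonal edge, provided the edges have enough contrast. We also find the displacement of the posterior mean at both kinds of edges. It exceeds the posterior standard deviation by a diverging factor, so credible intervals at these edges have vanishing coverage.

**Key words.** Bayesian imaging, total variation, posterior variance, uncertainty quantification, cube-root fluctuations.

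**MSC codes.** 62F15 · 68U10 · 60K35

## 1. Introduction

We study the posterior distribution of the TV–$L^2$ denoising model,
$$
\pi(x)\propto\exp\Big(-\frac{|x-y|^2}{2\sigma^2}-\lambda\|Kx\|_1\Big),\qquad y=u+\sigma\eta. \tag{1.1}
$$
Here $u$ is a fixed image on a rectangle in $\mathbb Z^2$, $\eta$ is standard Gaussian noise, and $Kx$ lists the differences of neighboring pixels.

Habring, Holler, and Pock [12] developed subgradient Langevin methods that sample from (1.1). In their Section 6.2.1 they observe that the pixelwise variance is large where the image jumps, and attribute this to the total variation. We ask how large the variance at an edge is, and whether it is large enough to account for the error made there.

After rescaling gray values, the only parameter is $\ell=\sigma\lambda$. Throughout, $\ell\ge\ell_0$ and $R=\lceil C_0\ell\log\ell\rceil$, where $C_0$ and $\ell_0$ are sufficiently large absolute constants.

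**Assumption 1.** The ball $\{i:|i_1|+|i_2|\le R\}$ around the pixel $o=(0,0)$ lies in the image domain, and on this ball one of the following holds.

- **(F)** Flat region: $u_i=u_o$.
- **(H)** Horizontal edge: $u_i=u_o+h\mathbf 1_{\{i_2<0\}}$ with $h\ge3\sigma$.
- **(D)** Diagonal edge: $u_i=u_o+h\mathbf 1_{\{i_1+i_2<0\}}$ with $h\ge C_0\sigma\sqrt{\log\ell}$.

Outside the ball, $u$ is arbitrary. Vertical edges, the other diagonal, and the bright side of an edge follow by symmetry.

## 2. Related Works

Recent analyses of non-smooth samplers, such as [11, 22], bound the distance between the samples and $\pi$. Less is known about $\pi$ itself. Louchet and Moisan [17] show that its mean has no staircasing. Darbon and Langlois [5] give general estimates for posterior means with log-concave priors, and Lassas and Siltanen [16] study one-dimensional discretization limits. The general bound on a pixel variance is $\sigma^2$, by the Brascamp–Lieb inequality [3]. It does not distinguish edges from flat regions, and we know of no earlier sharp bound at an edge.

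On the numerical side, Narnhofer et al. [19] predict the reconstruction error from the posterior variance after calibration on data. Everink [8] observes increased standard deviations at large edges, while small edges are smoothed out. In a tomography problem, Yazdanian and Mäkinen [23] find errors of up to several posterior standard deviations at edges, but not in flat regions, and attribute this to model discrepancy. Our results show that the effect also occurs with an exact likelihood.

In statistical mechanics, (1.1) is a real-valued solid-on-solid model with a mass and a random field. Logarithmic fluctuations of the flat model without noise are classical [4]. Random fields with uniformly convex interactions are treated in [6].

Near a horizontal edge, the rows of the image behave like softly ordered random walks, similar to the steps bordering a crystal facet. Ferrari and Spohn [10] proved cube-root fluctuations of the outermost step in a determinantal model, and universality is argued in [9]. Results without exact solvability include a fixed number of ordered walks with area tilts, surveyed in [14], and at most $T^a$ ordered walks of length $T$ with $a<3/50$ [7]. These works identify limit laws, which we do not. They do not apply here, because the number of rows is unrestricted, the rows may cross, and the noise creates a random environment.

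Our contributions are as follows.

- We prove matching upper and lower bounds for the posterior variance in the three cases of Assumption 1 (Theorem 6.1).
- We determine the error of the posterior mean up to the order of the posterior standard deviation. At a horizontal edge it equals $c_*\sigma$ to leading order, with a constant $c_*\in(1.17,1.48)$ that depends on neither $\lambda$ nor $h$.
- We deduce that credible intervals fail at these edges (Corollary 6.2).

| Case | Order $\mathsf v$ of the variance | Error $\mathsf b$ of the mean | Coverage of mean $\pm\,q$ standard deviations |
|---|---|---|---|
| (F) | $\lambda^{-2}\log\ell$ | $0$ | $\ge1-C/q$ |
| (H) | $\lambda^{-2}\ell^{2/3}$ | $c_*\sigma$ | $\le Cq^2\ell^{-4/3}$ |
| (D) | $\lambda^{-2}\ell^2/\log\ell$ | $\sigma\sqrt{2\log\ell-\log\log\ell}$ | $\le Cq^2/\log^2\ell$ |

*Table 1. The posterior at the pixel $o$, for $q\ge1$.*

The main step is a cavity computation. Adding a row next to the edge reproduces the same model with a different boundary force, which bounds the response to that force by the fluctuations of the first row. A converse inequality then closes the estimate. Playing a variance against a response is familiar from exactly stationary growth models [1].

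Our constants are not explicit, so the results make no numerical prediction for the value $\ell=1.5$ used in [12]. We do not treat other slopes, corners, or smaller contrasts.

**Outline of the paper.** Section 3 collects general estimates, and Section 4 treats flat regions. Section 5 analyzes one side of an edge, and Section 6 proves the main theorem. Technical proofs are in Appendix A.

## 3. Notation and Preliminaries

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors. A subscript indicates dependence on a parameter. Replacing $x$ by $\lambda(x-u_o)$, we assume $\lambda=1$, $\sigma=\ell$, and $u_o=0$ in all proofs.

A *model* is a probability measure $Z^{-1}e^{-U(x)}\,dx$ with
$$
U(x)=\sum_e\beta_e|(Kx)_e|+\frac{|x|^2}{2\ell^2}-\theta\cdot x .
$$
The sum runs over the bonds of a finite graph of degree at most 4, whose balls of radius $r$ have at most $(2r+1)^2$ vertices. The weights $\beta_e\in[0,1]$ equal 1 unless stated otherwise. We write $\langle\cdot\rangle$, Var, and Cov for its moments.

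A model is *noisy* if $\theta=\theta^0+\eta/\ell$ with $\theta^0$ deterministic, as in (1.1). Then $\mathbb E$, $\mathbb P$, and the norms $\|\cdot\|_p$ of random variables refer to the joint law of $(\eta,x)$, whereas Var and Cov remain conditional on $\eta$.

We use the following standard facts, where $X=a\cdot x$ is a linear functional.

1. The law of $X$ is log-concave and $\operatorname{Var}X\le\ell^2|a|^2$ [3]. Moreover, $\langle|X-\langle X\rangle|^p\rangle\asymp_p(\operatorname{Var}X)^{p/2}$ for $p\ge1$ [2].
2. Increasing functions of $x$ are nonnegatively correlated (FKG inequality, [15]). Hence reweighting by an increasing function raises a model stochastically, and the two measures admit an ordered coupling.
3. We have $\langle v\cdot\nabla U\rangle=\langle\operatorname{div}v\rangle$ for locally Lipschitz vector fields $v$ such that $v$ and $\nabla v$ grow polynomially.
4. A smooth function $\varphi$ of $\eta$ satisfies $\|\varphi-\mathbb E\varphi\|_p\le C_p\||\nabla\varphi|\|_p$ for $p\ge1$. If it is $L$-Lipschitz, then $\mathbb Ee^{q(\varphi-\mathbb E\varphi)}\le e^{q^2L^2/2}$ for all real $q$ [21].

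The next four lemmas are proved in Appendix A.

**Lemma 3.1.** *The conditional density $q$ of one pixel given all others satisfies $q\le C$ and $\sup qW^2\le C\int(W^2+W'^2)\,q$ for all $W\in H^1_{\rm loc}(\mathbb R)$. This remains true if $|\cdot|$ is replaced by a convex 1-Lipschitz bond potential.*

**Lemma 3.2.** *In a noisy model let $X=a\cdot x$ with $a\ne0$, and let $V=\operatorname{Var}X$. Then*
$$
\|X-\mathbb EX\|_p\asymp_p(\mathbb EV)^{1/2}\quad(0<p<\infty),\qquad
\mathbb P\big(|\log(V/\mathbb EV)|>t\big)\le Ce^{-ct^2}.
$$
*In particular, $\|\langle X\rangle-\mathbb EX\|_2^2\le C\,\mathbb EV$.*

Lower bounds on variances will come from a shift argument of Mermin–Wagner type, as in [20]. For a deterministic vector $v$ and $g=Kx$, put
$$
\Delta(v)=\frac{|v|^2}{2\ell^2}+\sum_e\mathbb E\big[|g_e+(Kv)_e|-|g_e|-\operatorname{sign}(g_e)(Kv)_e\big].
$$

**Lemma 3.3.** *Each summand is at most $C(Kv)_e^2$. If $(Kv)_e\ge0$, it is also at most $2(Kv)_e\,\mathbb P(g_e<0)$. For every $a$,*
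$$
\mathbb E\operatorname{Var}(a\cdot x)\ge c\,e^{-2\Delta(v)}(a\cdot v)^2 .
$$

**Lemma 3.4.** *Suppose two models have the same graph, weights, and field on the ball of radius $r$ around a vertex. Then they can be coupled so that $\langle|x_i-x_i'|\rangle\le Cr^2\ell^2e^{-cr/\ell}$ for all $i$ within distance $r/2$ of that vertex.*

We choose $C_0$ large enough that this bound is at most $\ell^{-4}$ for $r=R$. To compare partition functions, we give all bonds the weight $\beta$ and differentiate:
$$
\log Z=\log Z|_{\beta=0}-\sum_e\int_0^1\langle|(Kx)_e|\rangle_\beta\,d\beta. \tag{3.1}
$$

## 4. Flat Regions

In this section the graph is the torus $\mathbb Z_n^2$ with $n>2\ell$, and $Z(\theta)$ is its partition function.

**Proposition 4.1.** *For $\theta=\eta/\ell$ we have $\mathbb Ex_o=0$ and $\mathbb E\operatorname{Var}x_o\asymp\log\ell$.*

*Proof.* The mean vanishes by symmetry. For the lower bound, take
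$$
v_i=(\log\ell)^{-1/2}\Big(\log\frac{\ell}{1+\operatorname{dist}(o,i)}\Big)_+ .
$$
Then $|Kv|^2\le C$ and $|v|^2\le C\ell^2$, so $\Delta(v)\le C$ and Lemma 3.3 applies.

For the upper bound we use a complex shift, in the spirit of [18]. Let $\Psi(\theta)=\log(Z(\theta)/Z(0))$, which is convex, even, and nonnegative. For $|q|\le\frac12$,
$$
e^{-|g|+qg}=\int e^{\mathrm ikg}\mu_q(k)\,dk,\qquad
\mu_q(k)=\frac{1}{\pi(1+(k+\mathrm iq)^2)},\qquad |\mu_q|\le\frac{\mu_0}{1-q^2}.
$$
Insert this on every bond of $Z(K^*q+\theta')$ and integrate over $x$. The resulting Gaussian integral is positive for $\theta'=0$, and $\theta'$ multiplies its modulus by $e^{\ell^2|\theta'|^2/2}$. Therefore
$$
\Psi(K^*q+\theta')\le2|q|^2+\tfrac12\ell^2|\theta'|^2\qquad\text{if }\max_e|q_e|\le\tfrac12 .
$$
Let $L=\ell^{-2}+K^*K$ and $\phi=L^{-1}\theta$. Choose $q_e=(K\phi)_e\mathbf 1_{\{|(K\phi)_e|\le1/2\}}$ and $\theta'=\phi/\ell^2+K^*(K\phi-q)$. This gives
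$$
\Psi(\theta)\le2\,\theta\cdot L^{-1}\theta+C\ell^2\sum_e(K\phi)_e^6. \tag{4.1}
$$
Fourier diagonalization yields $\operatorname{tr}L^{-1}\le Cn^2\log\ell$. For $\theta=2\eta/\ell$, the $(K\phi)_e$ are identically distributed centered Gaussians. Since $|K\phi|^2\le\theta\cdot L^{-1}\theta$, their variance is at most $C\ell^{-2}\log\ell$. Hence
$$
0\le\mathbb E\Psi(\eta/\ell)\le\mathbb E\Psi(2\eta/\ell)\le Cn^2\ell^{-2}\log\ell. \tag{4.2}
$$
By Gaussian integration by parts, the derivative of $t\mapsto\mathbb E\Psi(t\eta/\ell)$ at $t=1$ is $n^2\ell^{-2}\,\mathbb E\operatorname{Var}x_o$. By convexity, it is at most the value of the function at $t=2$. ∎

The free energy of the flat model will determine the loss of contrast.

**Proposition 4.2.** *The limit $\kappa=\lim_{\ell\to\infty}\lim_{n\to\infty}n^{-2}\log Z(0)$ exists and lies in $[-0.395,0]$. Moreover,*
$$
\limsup_{n\to\infty}|n^{-2}\,\mathbb E\log Z(\eta/\ell)-\kappa|\le C\ell^{-2}\log\ell .
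$$

*Proof.* The inner sequence is Cauchy by (3.1) and Lemma 3.4. Letting $\theta\to0$ in (4.1) shows that the covariance matrix at $\theta=0$ is at most $4L^{-1}$. Thus
$$
0\le\partial_\ell\big(n^{-2}\log Z(0)\big)=\ell^{-3}\langle x_o^2\rangle\le C\ell^{-3}\log\ell .
$$
Integrating in $\ell$ and using (4.2) gives the limit and the estimate.

For the upper bound on $\kappa$, delete the periodic bonds and all quadratic terms except that of the first pixel. Integrate the pixels in reverse lexicographic order. All but $O(n)$ of them contribute a factor $\int e^{-|t-a|-|t-b|}dt\le1$, so $\kappa\le0$.

For the lower bound, use the Gibbs variational principle with independent centered Gaussians of variance $\pi/16$. Their entropy per pixel is $\frac12\log(\pi^2e/8)$ and their mean total variation per pixel is 1. Hence $\kappa\ge\frac12\log(\pi^2e/8)-1>-0.395$. ∎

We define
$$
c_*=\sqrt{2(\log2-\kappa)}\in[1.177,\,1.476].
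$$

## 5. One Side of an Edge

As long as the two sides of an edge stay apart, the bonds between them are linear in $x$ and act as a constant force. This section studies one side under such a force, and its main result is Theorem 5.4.

Fix $n=\lceil\ell^2\rceil$ and $N=4R$. On the vertices $(t,r)\in\mathbb Z_n\times\{1,\dots,N\}$ we consider two cylinders, both locally isomorphic to $\mathbb Z^2$ away from their ends. We call $r$ the row index.

| Case | $(t,r)$ is joined to | $\nu$ | Force scale $\rho$ | Fluctuation scale $s$ |
|---|---|---|---|---|
| (H) | $(t+1,r)$ and $(t,r+1)$ | 1 | $1/\ell$ | $\ell^{1/3}$ |
| (D) | $(t,r+1)$ and $(t+1,r+1)$ | 2 | $\sqrt{\log\ell}/\ell$ | $\ell/\sqrt{\log\ell}$ |

Here $\nu$ is the number of neighbors of a pixel in the next row. For $f\in\mathbb R$ we take the field
$$
\theta=\eta/\ell+(\nu-f)\mathbf 1_{\{r=1\}} .
$$
The value $f=0$ corresponds to an edge. Write $x_t=x_{(t,1)}$ and
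$$
p_N(f)=\frac1n\mathbb E\log Z,\quad M(f)=\mathbb Ex_0,\quad S(f)=\|x_0-M(f)\|_2,\quad\bar S(f)=\max\{S(f),s\}.
$$
The joint law is invariant under rotations in $t$. Therefore
$$
p_N'=-M,\qquad-M'=\sum_t\mathbb E\operatorname{Cov}(x_0,x_t), \tag{5.1}
$$
and every term of the sum is nonnegative. By symmetry $M(\nu)=0$, so $M(f)\ge0$ for $f\le\nu$. Lemma 3.2 gives $S^2\asymp\mathbb E\operatorname{Var}x_0$ and $\bar S\le C\ell$.

Apart from the bonds within row 1, the derivative $\partial U/\partial x_t$ equals
$$
F_t=\frac{x_t}{\ell^2}-\frac{\eta_t}{\ell}+f-2\sum_j\mathbf 1_{\{x_t<x_j\}}, \tag{5.2}
$$
where $j$ runs over the neighbors of $(t,1)$ in row 2. The bonds within row 1 cancel in the sum over $t$. Thus $\mathbb EF_t=0$, that is,
$$
2\sum_j\mathbb P(x_t<x_j)=M(f)/\ell^2+f. \tag{5.3}
$$

### 5.1. Adding a Row

We compute the cost of an additional row in two ways. First we insert it in the middle of the cylinder.

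**Lemma 5.1.** *For all $f\in\mathbb R$, $|p_{N+1}(f)-p_N(f)-\kappa|\le1/\ell$.*

To insert it next to row 1 in case (H), we need to know how rough that row is.

**Lemma 5.2.** *In case (H), suppose $0\le f\le4/\ell$ and $M(f)\le2\ell$. Put $w=(\bar S\ell)^{1/2}$. Then*
$$
\|x_k-x_0\|_4\le C\bar S\sqrt{k/w}\qquad(k\ge1). \tag{5.4}
$$
*Moreover, the envelope $b_t=\bar S+\max_{t'}\big(x_{t'}-\bar S\operatorname{dist}(t,t')/w\big)$ satisfies $\|b_t-M(f)\|_2\le C\bar S$.*

Both lemmas are proved in Appendix A. Set $I_*=\log2+1/\ell$ in case (H) and $I_*=\log s+3$ in case (D). Define $M_*>0$ by $M_*^2/(2\ell^2)=I_*-\kappa+1/\ell$. Then
$$
M_*=\begin{cases}c_*\ell+O(1)&\text{in case (H)},\\ \ell\sqrt{2\log\ell-\log\log\ell}+O(s)&\text{in case (D)},\end{cases} \tag{5.5}
$$
and $\rho\ell^2\le M_*\le1.48\rho\ell^2$ in both cases.

**Proposition 5.3.** *Let $f\in[\rho/2,4\rho]$. For every $a\ge0$,*
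$$
\int_{f-a/\ell^2}^fM\le\frac{a^2+M_*^2}{2\ell^2}. \tag{5.6}
$$
*Furthermore $M(f)\le M_*$, and for $a=M(f)$,*
$$
\int_{f-a/\ell^2}^fM\ge\frac{a^2+M_*^2}{2\ell^2}-C\rho\bar S(f). \tag{5.7}
$$

*Proof.* Consider $N+1$ rows with parameter $f-a/\ell^2$. Call the first row $\xi$ and its noise $\eta'$, and call the second row $(x_t)$. Put
$$
\psi(g)=|g|-(1-f/\nu)g=\frac f\nu\,g_++\Big(2-\frac f\nu\Big)g_-\ \ge0 .
$$
We use the identities
$$
\frac{a\xi}{\ell^2}-\frac{\xi^2}{2\ell^2}=\frac{a^2-(\xi-a)^2}{2\ell^2},\qquad
\Big(1-\frac f\nu\Big)\xi-|\xi-x|=\Big(1-\frac f\nu\Big)x-\psi(\xi-x).
$$
The second one passes the force $\nu-f$ from $\xi$ to the row below. Hence
$$
p_{N+1}(f-a/\ell^2)=p_N(f)+\frac{a^2}{2\ell^2}+I,\qquad I=\frac1n\mathbb E\log\langle J\rangle .
$$
Here $\langle\cdot\rangle$ refers to the model with $N$ rows and parameter $f$, which is independent of $\eta'$, and
$$
J=\int\exp\sum_t\Big(-\frac{(\xi_t-a)^2}{2\ell^2}+\frac{\eta_t'(\xi_t-a)}\ell-\psi(\xi_t-x_t)-G_t\Big)\,d\xi .
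$$
In case (H), $G_t=|\xi_{t+1}-\xi_t|$. In case (D), $G_t=\psi(\xi_t-x_{t+1})$. We have dropped the term $a\sum_t\eta_t'/\ell$, whose mean is zero. By Lemma 5.1 and (5.1),
$$
\Big|\int_{f-a/\ell^2}^fM-\frac{a^2}{2\ell^2}-I+\kappa\Big|\le\frac1\ell .
$$
So (5.6) follows from $I\le I_*$, and (5.7) follows from $I\ge I_*-C\rho\bar S$.

*Upper bound, case (H).* Drop $\psi$, and split $\zeta=\xi-a$ orthogonally into its constant and mean-zero parts. The constant direction contributes $\log(\sqrt{2\pi}\ell)+\frac12$ to $\mathbb E\log J$. For the other part, move $\mathbb E$ inside the logarithm by Jensen's inequality. Since $\mathbb Ee^{\eta'\cdot\zeta/\ell}=e^{|\zeta|^2/(2\ell^2)}$, what remains is
$$
\int_{\sum\zeta_t=0}e^{-\sum|\zeta_{t+1}-\zeta_t|}\,d\zeta\le2^{n-1}.
$$
As $n\ge\ell^2$, we obtain $I\le I_*$.

*Upper bound, case (D).* The integral factorizes, and each factor is at most $e^{\eta_t'^2/2}\int e^{-\psi}\le5s\,e^{\eta_t'^2/2}$. Again $I\le I_*$.

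This proves (5.6). From now on let $a=M(f)$. Since $M$ is nonincreasing, the left side of (5.6) is at least $a^2/\ell^2$. Therefore $a\le M_*$, and Lemma 5.2 is available in case (H).

*Lower bound, case (H).* Let $\mu$ be the law on $[-\bar S,\bar S]^n$ with density $Z_\mu^{-1}e^{-\sum|\zeta_{t+1}-\zeta_t|}$. Then $Z_\mu=\operatorname{tr}T^n$, where $T$ is the positive semidefinite operator on $L^2[-\bar S,\bar S]$ with kernel $e^{-|z-z'|}$. For $\varphi(z)=\cos(\pi z/(2\bar S))$, extended by zero,
$$
2\int\varphi^2-\int\varphi\,T\varphi=\frac12\iint e^{-|z-z'|}(\varphi(z)-\varphi(z'))^2\le2\int\varphi'^2 .
$$
The top eigenvalue of $T$ is thus at least $2-C\bar S^{-2}$, and $n^{-1}\log Z_\mu\ge\log2-C\bar S^{-2}$.

Under $\mu$, a single coordinate has conditional density at most $e^2$, because its log-density is 2-Lipschitz on an interval of length at least 2. So the increments $g=\zeta_{t+1}-\zeta_t$ are symmetric with bounded density. Consequently $\int(|g+d|-|g|)\,d\mu\le Cd^2$ for all real $d$.

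Restrict $J$ to $\xi=b+\zeta$ with $\zeta\in[-\bar S,\bar S]^n$, where $b$ is the envelope from Lemma 5.2. There $\xi_t\ge x_t$, so $\psi(\xi_t-x_t)=f(\xi_t-x_t)$. Also $|b_{t+1}-b_t|\le\bar S/w$. Apply Jensen's inequality to $\mu$ and to $\langle\cdot\rangle$. The noise term has mean zero because $b$ is independent of $\eta'$. We find
$$
I\ge\log2-\frac C{\bar S^2}-\frac{C\bar S^2}{w^2}-\frac{\mathbb E(b_0-a)^2+\bar S^2}{2\ell^2}-f\,\mathbb E(b_0-x_0).
$$
By Lemma 5.2 and $\ell^{1/3}\le\bar S\le C\ell$, each subtracted term is at most $C\bar S/\ell$.

*Lower bound, case (D).* Restrict $\xi_t$ to $[m_t,m_t+s]$ with $m_t=\max\{x_t,x_{t+1}\}$. Jensen's inequality gives
$$
I\ge\log s-\frac{\mathbb E(|m_0-a|+s)^2}{2\ell^2}-f\,(\mathbb E|x_1-x_0|+s)\ge\log s-C\rho\bar S .
$$
Since $\rho\bar S\ge1$, this is the required bound. ∎

### 5.2. Fluctuations of the First Row

**Theorem 5.4.** *For $f=0$ we have $|M(0)-M_*|\le Cs$ and $\mathbb E\operatorname{Var}x_0\asymp s^2$. In case (H), also*
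$$
\mathbb E\operatorname{Var}(x_t-x_0)\asymp\min\{t,\ell^{2/3}\}\qquad(1\le t\le\ell).
$$

*Proof.* Let $D=M_*-M$. This function is nondecreasing, and it is nonnegative on $[\rho/2,\infty)$.

*Step 1: fluctuations bound the response.* Let $f\in[2\rho,4\rho]$ and $a=M(f)$. Inequality (5.7) can be rewritten as
$$
\int_{f-a/\ell^2}^fD+\frac{D(f)^2}{2\ell^2}\le C\rho\bar S(f).
$$
The integrand is nonnegative, since $0\le a/\ell^2\le1.48\rho$. Let $0<\delta\le\frac14$. If $a\ge\rho\ell^2/2$, the integral is at least $\delta\rho D(f-\delta\rho)$. Otherwise $D(f)\ge\rho\ell^2/2$, and the second term is at least $\rho D(f)/4$. In either case,
$$
\delta D(f-\delta\rho)\le C\bar S(f). \tag{5.8}
$$

*Step 2: the response bounds the fluctuations.* We claim that for $f\in[\rho/2,4\rho]$,
$$
\bar S(f)^2\le s^2+C\rho s\,D'(f). \tag{5.9}
$$
We may assume $S\ge s$. In case (D) we have $\rho s=1$, and the term $t=0$ of (5.1) suffices. In case (H), (5.4) gives
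$$
\mathbb E\operatorname{Cov}(x_0,x_t)=\mathbb E\operatorname{Var}x_0-\tfrac12\mathbb E\operatorname{Var}(x_t-x_0)\ge cS^2-CS^2t/w .
$$
Sum over $0\le t\le c'w$ with a small constant $c'$. This yields $D'\ge cS^2w\ge cS^2\ell^{2/3}=cS^2/(\rho s)$.

*Step 3: closing the estimate.* Put $d(k)=1+D(k\rho)/s$, and suppose $2\le k\le k+2\delta\le3$. By the mean value theorem, some $f\in[(k+\delta)\rho,(k+2\delta)\rho]$ satisfies $D'(f)\le s\,d(k+2\delta)/(\delta\rho)$. Applying (5.8) and (5.9) at this point gives
$$
d(k)\le C\delta^{-3/2}\,d(k+2\delta)^{1/2}.
$$
Iterate from $k=2$ with $\delta_j=2^{-j-2}$, $j\ge0$. All arguments stay below 3, so
$$
\log d(2)\le\sum_{j<m}2^{-j}\log(C\delta_j^{-3/2})+2^{-m}\log d(3).
$$
Letting $m\to\infty$ shows that $D(2\rho)\le Cs$.

*Step 4: passing to $f=0$.* Inequality (5.6) with $f=\rho/2$ and $a=M_*$ says that $D$ has nonnegative integral over $[\rho/2-M_*/\ell^2,\rho/2]$. This interval contains $[-\rho/2,\rho/2]$. By monotonicity $D(0)\ge-D(\rho/2)$, and hence $|D|\le Cs$ on $[0,2\rho]$. In particular $|M(0)-M_*|\le Cs$ and $M(0)\le1.49\rho\ell^2$.

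Choose $f\in[\rho,2\rho]$ with $D'(f)\le Cs/\rho$. Then $S(f)\le Cs$ by (5.9). In an ordered coupling of the models with parameters $0$ and $f$, the two values of $x_0$ have $L^1$ distance $M(0)-M(f)\le Cs$. Thus $\|x_0-M(0)\|_1\le Cs$ at $f=0$, and Lemma 3.2 gives $S(0)\le Cs$. In case (H) we now have $w\asymp\ell^{2/3}$, so (5.4) and $S(0)\le Cs$ give the upper bound for the increments.

*Step 5: lower bounds.* Let $v\ge0$ be supported on row 1. By (5.3) and Lemma 3.3,
$$
\Delta(v)\le\frac{|v|^2}{2\ell^2}+2\rho\sum_tv_t+C\sum_t(v_{t+1}-v_t)^2,
$$
where the last sum is absent in case (D). In that case take $v=s\mathbf 1_{\{t=0\}}$. In case (H) take $v_j=\sqrt k\,(1-|j|/k)_+$ with an integer $1\le k\le\lceil\ell^{2/3}\rceil$. In both cases $\Delta(v)\le C$. Lemma 3.3 gives the claims, with $k=\lceil\ell^{2/3}\rceil$ for $x_0$ and $k=\min\{t,\lceil\ell^{2/3}\rceil\}$ for $x_t-x_0$. ∎

## 6. Variance, Contrast, and Coverage

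We state the main result in the original units of (1.1).

**Theorem 6.1.** *Let Assumption 1 hold, and let $\mathsf v$ and $\mathsf b$ be as in Table 1. The posterior mean $m_o$ and the posterior variance $V_o$ of $x_o$ satisfy*
$$
\mathbb EV_o\asymp\mathsf v,\qquad
\mathbb P\big(|\log(V_o/\mathsf v)|>t\big)\le Ce^{-ct^2},\qquad
\mathbb E(m_o-u_o-\mathsf b)^2\le C\mathsf v .
$$
*In case (H), moreover, $\mathbb E\operatorname{Var}(x_{(t,0)}-x_o)\asymp\lambda^{-2}\min\{t,\ell^{2/3}\}$ for $1\le t\le\ell$. The constants do not depend on $\sigma$, $\lambda$, $u$, or the image size.*

*Proof.* We return to the rescaled units. Let $X$ denote $x_o$ or one of the increments in the statement.

*Reduction to a periodic image.* Replace the image by another one that agrees with it on the ball of radius $R$, with the same noise there. By Lemma 3.4, the posterior mean and the mean absolute deviation of $X$ change by at most $4\ell^{-4}$. The mean absolute deviation is at least $c$ by Lemma 3.1, and it is comparable to $(\operatorname{Var}X)^{1/2}$. So the variance changes by a bounded factor.

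Case (F) now follows from Proposition 4.1 and Lemma 3.2. In cases (H) and (D) we may work on the cylinder with rows $-N+1,\dots,N$, where $u=h$ for $r\le0$ and $u=0$ for $r\ge1$.

*Separating the two sides.* On a bond from $i$ in row 0 to $j$ in row 1, write
$$
|x_i-x_j|=(x_i-x_j)+2(x_j-x_i)_+ .
$$
Let $Q$ be the measure obtained by dropping the last term on all such bonds. Under $Q$, the field $x$ on $r\ge1$ and the reflected field $h-x$ on $r\le0$ are independent copies of the model of Section 5 with $f=0$. The posterior is $Q$ reweighted by a function with values in $[0,1]$. This function equals 1 outside the event $A$ that $x_j>x_i$ on one of these bonds.

On $A$, some first-row pixel of one of the two copies exceeds $h/2$. We claim that $\mathbb E\,Q(A)\le C\ell^{-10}$.

- In case (H), $h/2-M(0)\ge0.01\ell$. Lemma 3.2 with $p=18$ and Theorem 5.4 give $\mathbb E\,Q(A)\le Cn(s/\ell)^{18}\le C\ell^{-10}$.
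- In case (D), note that $\operatorname{Var}x_0\le\ell^2$ for every field, and that $\langle x_0\rangle$ is $\ell$-Lipschitz in $\eta$. Therefore $\mathbb P(x_0>M(0)+t)\le e^{-t^2/(4\ell^2)}$. The claim follows by a union bound if $C_0$ is large.

Outside a set of noises of probability $C\ell^{-6}$, we thus have $Q(A)\le\ell^{-4}$, and hence $\|d\pi/dQ-1\|_{L^2(Q)}\le2\ell^{-2}$. For such noises, the Cauchy–Schwarz inequality and the fourth-moment bound for log-concave laws give
$$
|\langle X\rangle_\pi-\langle X\rangle_Q|\le2\ell^{-2}(\operatorname{Var}_QX)^{1/2},\qquad
\operatorname{Var}_\pi X=(1+O(\ell^{-2}))\operatorname{Var}_QX .
$$
On the exceptional set both variances are at most $2\ell^2$. So Theorem 5.4 gives the asserted orders of the expected variances.

It also follows that $|m_o-M_*|\le Cs$ with probability at least $\frac12$. Since $\|m_o-\mathbb Em_o\|_2\le Cs$ by Lemma 3.2, we get $\|m_o-M_*\|_2\le Cs$, and (5.5) identifies $\mathsf b$. The tail bound for $V_o$ is Lemma 3.2 applied to the original posterior. ∎

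**Corollary 6.2.** *For $q\ge1$, the probability that $u_o\in[m_o-q\sqrt{V_o},\,m_o+q\sqrt{V_o}]$ is at least $1-C/q$ in case (F), at most $Cq^2\ell^{-4/3}$ in case (H), and at most $Cq^2/\log^2\ell$ in case (D).*

*Proof.* The tail bound in Theorem 6.1 gives $\mathbb EV_o^{-1}\le C/\mathsf v$. In case (F) this implies $\mathbb E\big[|m_o-u_o|/\sqrt{V_o}\big]\le C$, and Markov's inequality applies. At an edge, coverage forces $\mathsf b\le|m_o-u_o-\mathsf b|+q\sqrt{V_o}$, which has probability at most $Cq^2\mathsf v/\mathsf b^2$. ∎

**Remark 6.3.**

- By Chebyshev's inequality, an equal-tailed credible interval of level $1-\alpha$ lies within $\sqrt{2/\alpha}$ standard deviations of the mean. Its coverage at these edges therefore tends to zero as $\ell\to\infty$, even with an exact sampler.
- In case (H), the same proof works for $h\ge(2c_*+\varepsilon)\sigma$, with $\ell_0$ depending on $\varepsilon>0$.

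## 7. Conclusion and Future Work

The TV–$L^2$ posterior does have larger variance at edges, by a polynomial factor in $\sigma\lambda$ whose exponent depends on the orientation of the edge. Its mean, however, loses contrast on a scale that is larger still. The variance map thus marks these edges while understating the error on them, which supports calibrating it as in [19].

**Future Work.** The scales $\ell^{1/3}$ and $\ell^{2/3}$ in case (H) suggest an Airy process limit as in [10], which we have not proved. It also remains open whether $2c_*\sigma$ is the exact contrast below which a horizontal edge disappears from the variance map.

## References

[1] M. Balázs, E. Cator, T. Seppäläinen, Cube root fluctuations for the corner growth model associated to the exclusion process, *Electron. J. Probab.* 11 (2006).

[2] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.* 12 (1974).

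[3] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).

[4] J. Bricmont, J.-R. Fontaine, J. L. Lebowitz, Surface tension, percolation, and roughening, *J. Stat. Phys.* 29 (1982).

[5] J. Darbon, G. P. Langlois, On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations, *J. Math. Imaging Vision* 63 (2021).

[6] P. Dario, M. Harel, R. Peled, Random-field random surfaces, *Probab. Theory Related Fields* 186 (2023).

[7] D. Denisov, W. FitzGerald, V. Wachtel, Ordered random walks and the Airy line ensemble, arXiv:2411.17827.

[8] J. M. Everink, Random spanning tree Markov random field priors for Bayesian inverse problems in imaging, arXiv:2605.18619.

[9] P. L. Ferrari, M. Prähofer, H. Spohn, Fluctuations of an atomic ledge bordering a crystalline facet, arXiv:cond-mat/0303162.

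[10] P. L. Ferrari, H. Spohn, Step fluctuations for a faceted crystal, *J. Stat. Phys.* 113 (2003).

[11] L. Fruehwirth, A. Habring, Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials, arXiv:2411.12051.

[12] A. Habring, M. Holler, T. Pock, Subgradient Langevin methods for sampling from non-smooth potentials, arXiv:2308.01417.

[13] B. Helffer, J. Sjöstrand, On the correlation for Kac-like models in the convex case, *J. Stat. Phys.* 74 (1994).

[14] D. Ioffe, Y. Velenik, Low-temperature interfaces: prewetting, layering, faceting and Ferrari–Spohn diffusions, arXiv:1611.00658.

[15] S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.* 10 (1980).

[16] M. Lassas, S. Siltanen, Can one use total variation prior for edge-preserving Bayesian inversion?, *Inverse Problems* 20 (2004).

[17] C. Louchet, L. Moisan, Posterior expectation of the total variation model: properties and experiments, *SIAM J. Imaging Sci.* 6 (2013).

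[18] O. A. McBryan, T. Spencer, On the decay of correlations in SO(n)-symmetric ferromagnets, *Comm. Math. Phys.* 53 (1977).

[19] D. Narnhofer, A. Habring, M. Holler, T. Pock, Posterior-variance-based error quantification for inverse problems in imaging, arXiv:2212.12499.

[20] C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Comm. Math. Phys.* 79 (1981).

[21] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206, Springer, 1986.

[22] Y. Xin, Z. Zhang, Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling, arXiv:2609.40193.

[23] H. Yazdanian, H. Mäkinen, Bayesian joint reconstruction and uncertainty quantification for limited-data multi-contrast X-ray CT, arXiv:2610.21406.

## Appendix A. Proofs

**Proof of Lemma 3.1.** The density $q$ is log-concave. If $z_*$ is its mode, then $|(\log q)'(z)|\le8+|z-z_*|/\ell^2$. Given $z$, let $\mathcal I$ be the unit interval that starts at $z$ and points toward $z_*$. Then $q\ge e^{-9}q(z)$ on $\mathcal I$. This gives $q\le e^9$. The second claim follows from $W(z)^2\le2\int_{\mathcal I}(W^2+W'^2)$. ∎

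**Proof of Lemma 3.2.** Let $m=\langle X\rangle$. The derivatives of $m$ and $V$ with respect to $\eta$ in a unit direction $e$ are
$$
\ell^{-1}\operatorname{Cov}(X,e\cdot x)\qquad\text{and}\qquad\ell^{-1}\operatorname{Cov}\big((X-m)^2,e\cdot x\big).
$$
By Fact 1 and the Cauchy–Schwarz inequality, $|\nabla_\eta m|\le\sqrt V$ and $|\nabla_\eta\log V|\le C$. Fact 4 now gives the tail bound, as well as $\|\sqrt V\|_p\asymp_p(\mathbb EV)^{1/2}$. For $p\ge1$, Facts 1 and 4 bound both $\|X-m\|_p$ and $\|m-\mathbb Em\|_p$ by $C_p\|\sqrt V\|_p$. Conversely, $\|X-\mathbb EX\|_2^2\ge\mathbb EV$. Hölder's inequality between the exponents $p$ and 4 extends the lower bound to $p<2$. ∎

**Proof of Lemma 3.3.** The expression in a summand is at most $2|(Kv)_e|$, and it vanishes unless $g_e$ lies between $0$ and $-(Kv)_e$. Together with Lemma 3.1, this gives the first two claims.

Let $P$ be the model and $P'$ its translate by $-v$. Since $\langle v\cdot\nabla U\rangle=0$, we have $\mathbb E\,\mathrm{KL}(P|P')=\Delta(v)$. So $\mathrm{KL}(P|P')\le2\Delta(v)$ with probability at least $\frac12$. The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P|P')}$ for every event $A$. Take $X=a\cdot x$ and $A=\{|X-\langle X\rangle|\ge|a\cdot v|/2\}$. By Chebyshev's inequality, both probabilities are at most $4\operatorname{Var}X/(a\cdot v)^2$. ∎

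**Proof of Lemma 3.4.** We first show that in every model
$$
\operatorname{Cov}(x_i,x_j)\le2\ell^2e^{-c\operatorname{dist}(i,j)/\ell}. \tag{A.1}
$$
By dominated convergence, it suffices to prove this uniformly in $\varepsilon$ for the bond potential $\phi(g)=\sqrt{g^2+\varepsilon^2}$. Then $U$ is smooth, and its Hessian is bounded and uniformly positive. The Helffer–Sjöstrand representation [13] states that $\operatorname{Cov}(x_i,x_j)=\langle w_j\rangle$, where the vector field $w\in H^1(e^{-U})$ solves
$$
\sum_k\langle\nabla w_k\cdot\nabla z_k\rangle+\langle z\cdot\nabla^2U\,w\rangle=\langle z_i\rangle\qquad\text{for all }z\in H^1(e^{-U}).
$$
We use Combes–Thomas weights. For $0<\alpha\le1$ put $W_k=e^{\alpha\operatorname{dist}(i,k)}w_k$ and $z_k=e^{\alpha\operatorname{dist}(i,k)}W_k$. For neighbors $k,l$,
$$
(w_k-w_l)(z_k-z_l)\ge W_k^2+W_l^2-2\cosh(\alpha)|W_kW_l|\ge-\alpha^2(W_k^2+W_l^2).
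$$
With $a_k=\sum_{e\ni k}\beta_e\phi''((Kx)_e)$, this gives
$$
\sum_k\big\langle|\nabla W_k|^2+\ell^{-2}W_k^2-\alpha^2a_kW_k^2\big\rangle\le\langle W_i\rangle .
$$
Since $\int a_k\,dx_k\le8$, Lemma 3.1 yields $\langle a_kW_k^2\rangle\le C\langle W_k^2+(\partial_kW_k)^2\rangle$. For $\alpha=c/\ell$ we conclude that $\sum_k\langle W_k^2\rangle\le2\ell^2\langle W_i^2\rangle^{1/2}$. Hence $\langle W_j^2\rangle^{1/2}\le2\ell^2$, which proves (A.1).

Now let $B$ be the common ball and $\partial B$ its vertices at distance $r$ from the center. Let $P^\pm$ be the models on $B$ alone with fields $\theta\pm4\cdot\mathbf 1_{\partial B}$. Given the pixels outside $B$, the outgoing bonds add to $U$ a 4-Lipschitz function of each $x_k$ with $k\in\partial B$. By Fact 2, both given measures, restricted to $B$, lie stochastically between $P^-$ and $P^+$. Couple both of them above a common sample of $P^-$. Then
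$$
\langle|x_i-x_i'|\rangle\le2\big(\langle x_i\rangle_{P^+}-\langle x_i\rangle_{P^-}\big).
$$
Interpolating between the two fields and applying (A.1) bounds this by $C|\partial B|\ell^2e^{-cr/(2\ell)}$. ∎

**Proof of Lemma 5.1.** Apply (3.1) to the cylinders with $N+1$ and $N$ rows, and to a large torus with field $\eta/\ell$. Assign each bond to the smallest row index of its endpoints, so that each row except the last has $2n$ bonds. Compare the bonds of row $r$ in the longer cylinder with

- those of row $r$ in the shorter cylinder, if $r\le N/2$;
- those of row $r-1$ in the shorter cylinder, if $r\ge N/2+2$;
- bonds of the torus, if $r=N/2+1$.

In each comparison the balls of radius $R$ agree, once the noises are identified. By Lemma 3.4, each integrand in (3.1) changes by at most $2\ell^{-4}$. At $\beta=0$, a pixel of the extra row contributes the same as a pixel of the torus. So $p_{N+1}(f)-p_N(f)$ differs by at most $CN\ell^{-4}$ from $\mathbb E\log Z$ per pixel on the torus. Proposition 4.2 completes the proof. ∎

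**Proof of Lemma 5.2.** Write $g_t=x_{t+1}-x_t$, and let $F_t^0$ be $F_t$ from (5.2) without the indicator term. The hypotheses and $S\le C\ell$ give $\|F_t^0\|_2\le C/\ell$. By (5.3), also
$$
\mathbb E|F_t|\le C/\ell. \tag{A.2}
$$

*Step 1: $\mathbb E|g_t|\le C$.* For a constant $q\ge1$, apply Fact 3 to the field $v_t=(M+qS-x_t)_+$ on row 1. Its divergence is at least $-n$, and $\operatorname{sign}(g_t)(v_{t+1}-v_t)=-|v_{t+1}-v_t|$. Hence
$$
\mathbb E|v_1-v_0|\le1+\mathbb E[v_0F_0]\le1+\mathbb E[v_0F_0^0]\le Cq .
$$
Outside an event of probability at most $2/q^2$, we have $|g_0|=|v_1-v_0|$. Therefore $\mathbb E|g_0|\le Cq+\sqrt2\,\|g_0\|_2/q$. Since $g_0$ is centered, Lemma 3.2 gives $\|g_0\|_2\le C\,\mathbb E|g_0|$. A large fixed $q$ absorbs the last term.

*Step 2: neighboring slopes are close.* Let $1\le k\le w$ and $\tau_t=1+|g_t|$. Define
$$
A=\sum_{t=0}^{k-1}\tau_t,\qquad A'=\sum_{t=k}^{2k-1}\tau_t,\qquad z=\frac{x_k-x_0}A,\qquad z'=\frac{x_{2k}-x_k}{A'} .
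$$
Let $v$ be the vector field supported on the pixels $0<t<2k$ of row 1 with
$$
v_{t+1}-v_t=\begin{cases}\tau_t/A,&0\le t<k,\\-\tau_t/A',&k\le t<2k.\end{cases}
$$
Then $0\le v_t\le1$. We compute its divergence in the linear coordinates $x_0,g_0,\dots,g_{2k-1}$ and the remaining pixels. For $t<k$,
$$
\operatorname{sign}(g_t)\frac{\tau_t}A-\frac{\partial}{\partial g_t}\frac{\tau_t}A=\frac{g_t}A+\frac{\tau_t\operatorname{sign}(g_t)}{A^2},
$$
and the terms with $t\ge k$ are analogous. Put $Y=z-z'$. Since $A,A'\ge k$, we obtain
$$
v\cdot\nabla U-\operatorname{div}v=Y+\sum_tv_tF_t+\epsilon,\qquad|\epsilon|\le2/k .
$$
Moreover $v\cdot\nabla(x_k-x_0)=1$, $|v\cdot\nabla A|\le1$, and $|z|\le1$. Thus $|v\cdot\nabla z|\le2/k$, and likewise for $z'$.

Apply Fact 3 to $\varphi v$, where $\varphi$ is $\sqrt k\,Y$ truncated to $[-1,1]$. We have $\varphi Y\ge|Y|-k^{-1/2}$ and $|v\cdot\nabla\varphi|\le4k^{-1/2}$. With (A.2), this gives
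$$
\mathbb E|z-z'|\le7k^{-1/2}+Ck/\ell .
$$

*Step 3: proof of (5.4).* Let $\gamma(k)=\mathbb E|z|$. The ratio $(x_{2k}-x_0)/(A+A')$ lies between $z$ and $z'$. So Step 2 implies
$$
\gamma(k)\le\gamma(2k)+C(k^{-1/2}+k/\ell).
$$
Double $k$ until it first exceeds $w$, and then use $\gamma(k')\le2S/k'$. Since $w/\ell=\bar S/w$, we find $\gamma(k)\le C(k^{-1/2}+\bar S/w)$. By the Cauchy–Schwarz inequality and Step 1,
$$
\|x_k-x_0\|_{1/2}\le\gamma(k)\,\mathbb EA\le C(\sqrt k+k\bar S/w)\le C\bar S\sqrt{k/w}.
$$
The last step uses $k\le w\le\bar S^2$. Lemma 3.2 converts this into (5.4) for $k\le w$. For $k>w$, (5.4) follows from $\|x_t-M\|_4\le CS$.

*Step 4: the envelope.* On an arc of length at most $w$ that starts at $t_0$, the difference $x_t-x_{t_0}$ is a sum of at most one dyadic increment of each length $2^j\le w$. There are at most $w/2^j$ candidates of that length. By (5.4), the maximum of $|x_t-M|$ over the arc has $L^4$ norm at most
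$$
C\bar S+C\bar S\sum_{2^j\le w}(w/2^j)^{1/4}(2^j/w)^{1/2}\le C\bar S .
$$
Let $Y_k$ be the maximum of $|x_t-M|$ over $kw\le\operatorname{dist}(0,t)<(k+1)w$. This set consists of at most two such arcs. Therefore
$$
\mathbb E(b_0-\bar S-M)_+^2\le\sum_{k\ge0}\mathbb E(Y_k-k\bar S)_+^2\le\mathbb EY_0^2+\sum_{k\ge1}\frac{\mathbb EY_k^4}{k^2\bar S^2}\le C\bar S^2 .
$$
Together with $b_0\ge x_0$, this proves the last claim. ∎
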